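\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\ols}{\hat\beta_{\mathrm{OLS}}}

\begin{document}

\title{The power limit of directional false discovery rate control in fixed-design Gaussian variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable selection in the Gaussian linear model with a fixed design of full rank, more observations than variables, and unknown noise variance. We determine when some method that controls the directional false discovery rate in finite samples can find almost all of the $k$ nonzero coefficients. Let $M$ be the covariance matrix of the relative errors of their least squares estimates, and let $\nu$ be the residual degrees of freedom. The best attainable power, over all valid methods including those built on a correct guess of the coefficients, tends to one at every level if and only if $\|M\|_F+\nu^{-1/2}\tr M=o(k)$ after $o(k)$ coefficients are deleted. No correlation structure is assumed. A method based on two randomized copies of the least squares estimate is always valid. It reaches this limit whenever a pilot estimate computed from the first copy has vanishing relative error, as the thresholded Lasso does under restricted eigenvalue and signal strength conditions. There are designs in which it finds almost all signals although their $t$-statistics have noncentrality barely above $k^{-1/4}$, so that knockoff and Benjamini--Hochberg methods cannot. The same criterion governs the ordinary false discovery rate if $\nu\ge k$ and the correlation matrix of the $k$ estimates is well conditioned.
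\end{abstract}

\section{Introduction}

A variable selection method with a finite-sample error guarantee may return almost nothing in a problem where the Lasso finds nearly every important variable. One would then like to know whether a better method exists, or whether the design itself rules out discovery with a guarantee. This article gives a criterion that separates the two cases.

We work with the model
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
where $X\in\mathbb R^{n\times d}$ is fixed and has rank $d<n$, and $\beta$ and $\tau>0$ are unknown. Write $\Sigma=X'X$, $\Omega=\Sigma^{-1}$ and $\nu=n-d$. The ordinary least squares (OLS) estimate $\ols\sim\mathcal N_d(\beta,\tau^2\Omega)$ is independent of the residual mean square $\hat\tau^2\sim\tau^2\chi^2_\nu/\nu$.

A method, possibly randomized, reports a set $R$ of variables and a sign $\hat s_j$ for each $j\in R$. Its directional false discovery rate is
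\[
\mathrm{FDR}_{\mathrm{dir}}=\E\left(\frac{\#\{j\in R:\hat s_j\ne\sgn\beta_j\}}{|R|\vee1}\right),\qquad \sgn 0=0 .
\]
The ordinary false discovery rate (FDR) of Benjamini and Hochberg (1995) counts only the $j\in R$ with $\beta_j=0$, so it is no larger. We call a method \emph{valid} at level $\alpha\in(0,1)$ if $\mathrm{FDR}_{\mathrm{dir}}\le\alpha$ for all $\beta$ and $\tau$. With $S=\{j:\beta_j\neq0\}$ and $k=|S|\ge1$, its power is
\[
\Pow=k^{-1}\,\E\,\#\{j\in R\cap S:\hat s_j=\sgn\beta_j\}.
\]

The Benjamini--Hochberg (BH) method can exceed its level for correlated two-sided Gaussian tests (Dobriban, 2026). Fithian and Lei (2022) obtain finite-sample control by calibrating it conditionally. The knockoff+ filter of Barber and Cand\`es (2015) controls the FDR when $n\ge2d$, and also the directional FDR (Barber and Cand\`es, 2019). Sarkar and Tang (2021), whose work is our starting point, noticed that a knockoff design yields two independent estimates of $\beta$. Their Bonferroni-BH method screens variables with one estimate and applies the BH method to the other. More recently, Freestone et al.\ (2026) have used a noisy copy of the response to guide the knockoff construction, with directional control for $n>d+2$, and Sengupta and Janson (2026) have exploited sparsity through weights.

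Less is known about the limits of such methods. Li and Fithian (2021) showed that every fixed-design knockoff method loses its power when $\Omega$ has large eigenvalues with dense eigenvectors. Their bounds concern knockoffs only, and they point to near-optimal performance across all regimes as a further goal. Ahn et al.\ (2022) study optimal power for isotropic random covariates of known distribution, where the optimality of their methods is conjectural.

Many of the available methods share an obstacle. They have a constant $\theta<1$ such that
\begin{equation}\label{each}
\PP(j\in R)\le\theta\quad\text{whenever }\beta_j=0 .
\end{equation}
One can take $\theta=\alpha$ for the BH method and its conditionally calibrated version, $\theta=1/2$ for knockoff filters, and $\theta=\sqrt\alpha$ for both methods of Sarkar and Tang when $n>2d$. Subtracting $\beta_j/\Omega_{jj}$ times the $j$th column of $\Omega$ from $\beta$ makes variable $j$ null. It moves the mean of $Y/\tau$ by the distance $\mu_j=|\beta_j|/(\tau\Omega_{jj}^{1/2})$, the noncentrality of the $j$th $t$-statistic. By the Neyman--Pearson lemma, \eqref{each} therefore implies
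\begin{equation}\label{eachpower}
\Pow\le k^{-1}\sum_{j\in S}\Phi\{\Phi^{-1}(\theta)+\mu_j\}.
\end{equation}
Such a method has power tending to one only if almost all the $\mu_j$ diverge.

FDR control does not require \eqref{each}, and we show that the true requirement can be much weaker. Define
\[
M=\left(\frac{\tau^2\Omega_{ij}}{\beta_i\beta_j}\right)_{i,j\in S},
\]
the covariance matrix of the relative OLS errors on $S$. Let $M_T$ be its principal submatrix on $T\subseteq S$, let $\|\cdot\|_F$ be the Frobenius norm, and put
\begin{equation}\label{rho}
\rho(T)=\frac{\|M_T\|_F+\nu^{-1/2}\tr M_T}{k},\qquad
f(\lambda)=\max\left\{\frac{|T|}{k}:\rho(T)\le\lambda\right\}.
\end{equation}
If all the $\mu_j$ on $S$ equal $\mu$, then $\rho(S)=(\bar r+\nu^{-1/2})/\mu^2$, where $\bar r$ is the root mean square entry of the correlation matrix of the $k$ estimates. This can be as small as $k^{-1/2}$.

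Let $\Pi_\alpha$ be the supremum of the power at $(\beta,\tau)$ over all methods valid at level $\alpha$. The supremum allows any prior knowledge, even a correct guess of $\beta$, provided that the method stays valid when the guess is wrong. We prove that for every design, every $\beta\neq0$ and $\tau$, and all $\lambda_1,\lambda_2>0$,
\begin{equation}\label{sandwich}
f(\lambda_1)-C_\alpha\lambda_1^{1/3}\ \le\ \Pi_\alpha\ \le\ f(\lambda_2)+4\alpha+5\lambda_2^{-1/4}.
\end{equation}
Throughout, $C_\alpha$ denotes a constant that depends only on $\alpha$. Since $\rho$ is proportional to $\tau^2$, these bounds determine the best power up to an additive error $4\alpha+\varepsilon$ and a factor in the noise variance that depends only on $\alpha$ and $\varepsilon$. We also obtain an exact criterion for $\Pi_\alpha\to1$ at every level, and a method that attains it without a guess of $\beta$ whenever an accurate pilot estimate is available.

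Section 2 presents the methods, Section 3 their optimality, and Section 4 two examples. The proofs are in the Supplementary Material.

\section{Proposed methods}

Like Sarkar and Tang (2021), we form two estimates of $\beta$. The first produces a pilot estimate $b$. The second is used for a single test of whether $b$ is accurate as a whole. The link to false discoveries is that a wrong sign forces $(\beta_j/b_j-1)^2\ge1$. An upper confidence bound on a sum of squared relative errors thus bounds the number of errors, and this sum can be estimated well even when no single term can.

Let $\kappa_0$ be the $1-\alpha/4$ quantile of $|1-W|/(1+W)$, where $W\sim\chi^2_\nu/\nu$, and let $\ell=\log(4/\alpha)$.

\vskip 6pt
{\it Method 1.} Certified selection, with a parameter $\delta\in(0,1/2]$.
\begin{itemize}
\item[Step 1] Draw $\omega\sim\mathcal N_d(0,\Omega)$ independently of $Y$, and set
\[
\hat\beta_1=\ols+\hat\tau\omega,\qquad \hat\beta_2=\ols-\hat\tau\omega .
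\]
\item[Step 2] Compute any pilot $b\in\mathbb R^d$ from $X$, $\hat\beta_1$ and $\hat\tau$. Let $\hat S=\{j:b_j\ne0\}$ and $m=|\hat S|$. For $i,j\in\hat S$, put
\[
Z_{1j}=\frac{\hat\beta_{1j}}{b_j}-1,\qquad Z_{2j}=\frac{\hat\beta_{2j}}{b_j}-1,\qquad N_{ij}=\frac{2\hat\tau^2\Omega_{ij}}{b_ib_j}.
\]
\item[Step 3] Maximize $\sum_jw_j$ over $w\in[0,1]^{\hat S}$, subject to $w_j=0$ whenever $Z_{1j}^2>\delta\nu$, and to
\begin{equation}\label{program}
\Big(\sum_{i,j}w_iw_jN_{ij}^2\Big)^{1/2}+\nu^{-1/2}\sum_jw_jN_{jj}\le\delta^2m .
\end{equation}
Take the maximizer of least norm and let $T=T_\delta=\{j:w_j\ge\delta\}$.
\item[Step 4] With $U=\sum_{j\in T}(Z_{2j}^2-N_{jj})$ and $Z_{1T}=(Z_{1j})_{j\in T}$, compute
\[
\bar V=\frac{1}{(1-\kappa_0)^2}\Big[\big\{2\big(U+\kappa_0\tr N_T+12\ell\|N_T\|_F\big)_+\big\}^{1/2}+\kappa_0\|Z_{1T}\|\Big]^2 .
\]
If $\bar V\le\alpha|T|/2$, report $R=T$ with the signs of $b$. Otherwise report nothing.
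\end{itemize}
The matrix $(N_{ij}^2)$ is positive semidefinite by the Schur product theorem, so Step 3 is a convex program. The parameter $\delta$ can be chosen from the data.

\vskip 6pt
{\it Method 2.} Adaptive certified selection.
\begin{itemize}
\item[Step 1] Carry out Steps 1 and 2 of Method 1.
\item[Step 2] Among the $\delta\in\{1/2,1/4,\ldots\}$ for which $T_\delta$ is nonempty, let $\hat\delta$ maximize $|T_\delta|-\delta m$. There are finitely many such $\delta$, by \eqref{costT} below. If there are none, report nothing.
\item[Step 3] Carry out Step 4 of Method 1 with $T=T_{\hat\delta}$.
\end{itemize}

\begin{theorem}\label{valid}
Under \eqref{model}, Methods 1 and 2 are valid at level $\alpha$ for every pilot.
\end{theorem}

Power depends on the relative loss of the pilot,
\[
L=\frac1k\Big\{\sum_{j\in\hat S}\Big(\frac{\beta_j}{b_j}-1\Big)^2+|S\setminus\hat S|\Big\}.
\]
Each falsely included or omitted variable adds $1/k$ to $L$.

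\begin{theorem}\label{power}
Under \eqref{model}, Method 1 satisfies
\[
\Pow\ge f(\delta^3)-\PP(L>\delta^3)-C_\alpha\delta .
\]
\end{theorem}

A constant pilot has $L=0$ when it equals $\beta$. This gives the first inequality in \eqref{sandwich}, which is trivial for $\lambda_1>1/8$ once $C_\alpha\ge2$.

\vskip 6pt
{\it Remark} 1. (i) If $\tau$ is known, put $\hat\tau=\tau$, $\nu=\infty$ and $\kappa_0=0$, and require validity only at that $\tau$. Theorems 1--5 then hold with the same proofs, terms that involve $\nu^{-1}$ or the estimation of $\tau$ being omitted. Thus the trace term in \eqref{rho} is the cost of not knowing the variance.

(ii) Several ingredients are known. Splitting by added noise appears in Tian and Taylor (2018) and Leiner et al.\ (2025). Dharamshi et al.\ (2024) condition one copy on the other when the covariance is unknown, and our use of $\kappa_0$ follows Berger and Boos (1994). Step 4 is a weighted honest confidence ball. Such balls, and their fourth-root rates, are developed in Li (1989), Baraud (2004), Robins and van der Vaart (2006) and Nickl and van de Geer (2013). Loper et al.\ (2022) bound sign errors through agreement with an independent replicate, and Luo et al.\ (2024) estimate the FDR of an arbitrary selector conservatively. Our contribution is the criterion \eqref{rho}, with the proof that a quadratic bound on a suitably chosen set meets the limit for all methods in every design.

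(iii) A shared variance estimate needs care. For $d=1$ and $\beta=0$, the Bonferroni-BH method rejects with probability $\E\{g(\hat\tau)^2\}$, where $g(\hat\tau)$ is the conditional probability, given its variance estimate, that one $p$-value is at most $\sqrt\alpha$. This exceeds $\{\E g(\hat\tau)\}^2=\alpha$. So Theorem 1 in the arXiv version of Sarkar and Tang (2021) is not exact for unknown variance. We do not rely on it.

\section{Optimality}

\subsection{Case I: the directional FDR}

\begin{theorem}\label{converse}
Under \eqref{model}, every method valid at level $\alpha$ satisfies, for all $\lambda>0$,
\begin{align}
\Pow&\le f(\lambda)+4\alpha+5\lambda^{-1/4},\label{c1}\\
\{1-f(\lambda)\}\,\Phi(-2\lambda^{-1/2})&\le2(1-\Pow)^{1/2}+3\alpha^{1/2}.\label{c2}
\end{align}
\end{theorem}

A term of order $\alpha$ is unavoidable in \eqref{c1}, because reporting a fixed guess with probability $\alpha$ is valid. The proof uses convex duality to split $S$ into a set with $\rho\le\lambda$ and a remainder whose signs can be scrambled at little cost in likelihood. The likelihood calculation is the second-moment method of signal detection; see, for example, Ingster et al.\ (2010).

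Theorems \ref{valid}--\ref{converse} lead to our main result.

\begin{theorem}\label{main}
For any sequence of problems $(X,\beta,\tau)$ of the form \eqref{model} with $\beta\ne0$, the following are equivalent.
\begin{itemize}
\item[(a)] $\Pi_\alpha\to1$ for every $\alpha\in(0,1)$.
\item[(b)] There are sets $T\subseteq S$ with $|T|/k\to1$ and $\rho(T)\to0$.
\end{itemize}
If the pilot satisfies $L\to0$ in probability, they are also equivalent to
\begin{itemize}
\item[(c)] The power of Method 2 tends to one for every $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

Given a consistent pilot, therefore, Method 2 has power tending to one at every level whenever any valid methods do.

\subsection{Case II: the ordinary FDR}

Methods 1 and 2 also control the ordinary FDR. For a method that reports no signs, define the power as $\E|R\cap S|/k$. In well-conditioned problems the weaker guarantee does not change the criterion.

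\begin{theorem}\label{ordinary}
Under \eqref{model}, suppose that $\nu\ge k$ and that the correlation matrix of the OLS estimates on $S$ has its eigenvalues in $[1/c,c]$. Every method that controls the ordinary FDR at $\alpha$ for all parameters satisfies, for all $\lambda>0$,
\[
\Pow\le f(\lambda)+4\alpha+3c\lambda^{-1/2},\qquad
\{1-f(\lambda)\}\,p\le2(1-\Pow)^{1/2}+3\alpha^{1/2},
\]
where $p>0$ depends only on $c$ and $\lambda$. Hence Theorem \ref{main} holds for the ordinary FDR along sequences that meet these conditions with a fixed $c$.
\end{theorem}

{\it Remark} 2. (i) The condition $\nu\ge k$ is automatic when $n\ge2d$.

(ii) The eigenvalue condition cannot simply be dropped. Let $\tau$ be known, $\Omega=I+d^6\mathbf 1\mathbf 1'$ and $\beta_j=jd\tau$, with $d\to\infty$. Every nonempty $T$ has $\rho(T)\ge d$, so $\Pi_\alpha\le4\alpha+o(1)$. Now select all variables if every pairwise difference of OLS estimates is significant at level $\alpha$, and none otherwise. With two or more nulls this rule selects with probability at most $\alpha$. With fewer, its false discovery proportion is at most $1/d$. It thus controls the ordinary FDR for $d\ge1/\alpha$. Its power tends to one, since the differences have variance $2\tau^2$ and means of size at least $d\tau$.

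\section{Two examples}

Sparsity supplies a pilot that can be far more accurate than OLS. Given $a>0$, let $\tilde b$ minimize
\[
\tfrac12(x-\hat\beta_1)'\Sigma(x-\hat\beta_1)+10\hat\tau(n\log d)^{1/2}\|x\|_1
\]
over $x\in\mathbb R^d$. The \emph{Lasso pilot} has $b_j=\tilde b_j$ if $|\tilde b_j|>a\hat\tau/2$, and $b_j=0$ otherwise. The standard argument of Bickel et al.\ (2009) gives the following.

\begin{proposition}\label{lasso}
Suppose that $d,\nu\to\infty$, $\max_j\Sigma_{jj}\le2n$, $\min_{j\in S}|\beta_j|\ge a\tau$ and $na^2/\log d\to\infty$. Suppose also that, for a fixed $c_0>0$,
\begin{equation}\label{RE}
u'\Sigma u\ge c_0n\|u\|^2\quad\text{whenever}\quad\|u_{S^c}\|_1\le3\|u_S\|_1 .
\end{equation}
Then the Lasso pilot has $L\to0$ in probability.
\end{proposition}

These assumptions affect only power. If they fail, the methods remain valid.

\subsection{Groups of nearly compositional variables}

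Let $k\to\infty$ and $n>2d$. Divide the variables into $k$ groups of size $g\ge32k$, and let $\Sigma=n\{I-(1-\varepsilon)P\}$, where $P$ averages within groups and $0<\varepsilon\le1$. For small $\varepsilon$, the variables in each group nearly sum to zero. Suppose each group contains one nonzero coefficient, of size $a\tau$, with $na^2/\log d\to\infty$.

On the cone in \eqref{RE} we have $\|Pu\|^2\le\|u\|_1^2/g\le16k\|u\|^2/g$, so Proposition \ref{lasso} applies with $c_0=1/2$. The OLS estimates on $S$ are independent, with common squared noncentrality
\[
\mu^2=\frac{na^2}{1+(\varepsilon^{-1}-1)/g}.
\]
Hence $\rho(T)=(|T|^{1/2}+\nu^{-1/2}|T|)/(k\mu^2)$. By Theorems \ref{main} and \ref{ordinary}, power tending to one at every level is possible, under either error rate, exactly when $\mu k^{1/4}\to\infty$. Method 2 with the Lasso pilot then attains it.

For instance, choose $\varepsilon$ so that $\mu=k^{-1/5}$. The power of Method 2 tends to one. By \eqref{eachpower}, the limiting power is at most $\alpha$ for the BH method, $\sqrt\alpha$ for the methods of Sarkar and Tang, and $1/2$ for any knockoff filter.

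\subsection{Gaussian designs with few residual degrees of freedom}

The next result covers the range $d<n\le2d$, which Sarkar and Tang treat approximately when $\tau$ is unknown. Error control is required conditionally on $X$, and power is averaged over $X$.

\begin{theorem}\label{gauss}
Let $X$ have independent standard normal entries, and let $\tau$ be unknown. Suppose that $d,\nu\to\infty$, $k\log d=o(n)$ and $na^2/\log d\to\infty$, and that $\beta$ is nonrandom with $a\tau\le|\beta_j|\le c_1a\tau$ on $S$ for a fixed $c_1$. Put
\[
\Lambda=a^2\nu\,\{\min(k,\nu)\}^{1/2}.
\]
\begin{itemize}
\item[(i)] If $\Lambda\to\infty$, the power of Method 2 with the Lasso pilot tends to one.
\item[(ii)] If $\Lambda$ is bounded and $\alpha$ is small enough, no valid method has power tending to one. If $\Lambda\to0$, every valid method has power at most $4\alpha+o(1)$. When $k\le\nu$, both statements also hold under ordinary FDR control.
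\item[(iii)] If $a^2\nu\to0$, every method satisfying \eqref{each} given $X$ has power at most $\theta+o(1)$.
\end{itemize}
\end{theorem}

Take $k=\lceil d^{2/3}\rceil$ and $a=n^{-1/2}\log d$. Then $n=d+\lceil d^{2/3}\rceil$ observations suffice to find almost all signals with a finite-sample guarantee, although the noncentralities are of order $d^{-1/6}\log d$. With $n=d+\lceil d^\gamma\rceil$ and $0<\gamma<2/3$, the Lasso pilot is still consistent, but no valid method has limiting power above $4\alpha$.

\section{Concluding Remarks}

For a fixed design of full rank, the possibility of finding almost all signals under directional FDR control is decided by one norm of the covariance of the relative OLS errors. The idea of Sarkar and Tang (2021) of working with two estimates is enough to reach this limit, if the first yields an accurate pilot and the second is used to check that pilot as a whole.

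The results have limits. The pilot must estimate the magnitudes of the coefficients as well as their signs, and we do not determine the best uniform power over classes in which this is impossible. Our constants are conservative, and we make no claim about numerical performance at moderate sample sizes. The guarantee concerns the reported list: when the noncentralities vanish, \eqref{eachpower} shows that its members cannot also be protected one at a time. Finally, we have not determined the limit for the ordinary FDR outside the conditions of Theorem \ref{ordinary}, where Remark 2(ii) shows that it can differ.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1. Proof of Theorem \ref{valid}}

Let $\mathcal F$ be generated by $(\hat\beta_1,\hat\tau)$. In both methods $b$, $N$, $T$ and the value of $\delta$ used are $\mathcal F$-measurable. Put
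\[
W=\frac{\hat\tau^2}{\tau^2},\qquad\kappa=\frac{1-W}{1+W}\in(-1,1),\qquad e_j=\frac{\beta_j}{b_j}-1\quad(j\in\hat S).
\]
Given $\hat\tau$, the two estimates are jointly normal with mean $\beta$. Each has covariance $(\tau^2+\hat\tau^2)\Omega$, and their cross-covariance is $(\tau^2-\hat\tau^2)\Omega$. Therefore
\[
\hat\beta_2\mid\mathcal F\sim\mathcal N_d\{\beta+\kappa(\hat\beta_1-\beta),\ 2\hat\tau^2(1+\kappa)\Omega\}.
\]
We may assume that $T$ is nonempty. Given $\mathcal F$, the vector $(Z_{2j})_{j\in T}$ is then normal with covariance $(1+\kappa)N_T$ and mean
\begin{equation}\label{eta}
\eta=(1-\kappa)e_T+\kappa Z_{1T}.
\end{equation}
Writing $F=\|N_T\|_F$, we obtain
\begin{equation}\label{moments}
\begin{split}
\E(U\mid\mathcal F)&=\|\eta\|^2+\kappa\tr N_T,\\
\operatorname{var}(U\mid\mathcal F)&=2(1+\kappa)^2F^2+4(1+\kappa)\eta'N_T\eta\le8F^2+8F\|\eta\|^2 .
\end{split}
\end{equation}

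For a scalar $x\sim\mathcal N(h,v)$ and $s\ge0$,
\[
\log\E e^{-s(x^2-\E x^2)}=sv-\tfrac12\log(1+2sv)+\frac{2s^2vh^2}{1+2sv}\le s^2(v^2+2vh^2)=\tfrac12s^2\operatorname{var}(x^2).
\]
Diagonalize $N_T$ and apply Chernoff's bound. With conditional probability at least $1-e^{-\ell}=1-\alpha/4$,
\[
\E(U\mid\mathcal F)-U\le\{2\ell\operatorname{var}(U\mid\mathcal F)\}^{1/2}\le4\ell^{1/2}F+4(\ell F)^{1/2}\|\eta\|\le12\ell F+\tfrac12\|\eta\|^2,
\]
where we used $\ell\ge1$. Also $|\kappa|\le\kappa_0$ with probability at least $1-\alpha/4$. When both events occur, \eqref{moments} and \eqref{eta} give
\[
\|\eta\|^2\le2(U+\kappa_0\tr N_T+12\ell F),\qquad(1-\kappa_0)\|e_T\|\le\|\eta\|+\kappa_0\|Z_{1T}\|,
\]
so that $\|e_T\|^2\le\bar V$.

If $\sgn b_j\neq\sgn\beta_j$, then $e_j\le-1$. Outside an event of probability $\alpha/2$, the number of errors in $T$ is thus at most $\bar V$, and the proportion of errors in $R$ is at most $\alpha/2$. Hence $\mathrm{FDR}_{\mathrm{dir}}\le\alpha$. \hfill$\square$

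\subsection*{S2. Proof of Theorem \ref{power}}

The definition of $L$ gives $|m-k|\le kL$ and $\|e_T\|^2\le kL$, and $T$ contains at most $kL$ errors. The left side of \eqref{program} is homogeneous and coordinatewise nondecreasing in $w\ge0$. The indicator vector of $T_\delta$ is at most $w/\delta$. So, for $T=T_\delta$,
\begin{equation}\label{costT}
\|N_T\|_F+\nu^{-1/2}\tr N_T\le\delta m,\qquad\|Z_{1T}\|^2\le\delta\nu m .
\end{equation}

\begin{lemma}\label{screen}
Fix $\delta\in(0,1/2]$. There is a random variable $J\ge0$ with $\E J\le18\delta^2k$ such that, on the event $\mathcal A=\{L\le\delta^3,\ W\le1/(9\delta)\}$,
\[
|T_\delta|\ge kf(\delta^3)-4\delta k-J .
\]
Moreover, $\PP(\mathcal A^c)\le\PP(L>\delta^3)+9\delta$.
\end{lemma}

{\it Proof.} The last claim is Markov's inequality, since $\E W=1$. Let $T^*$ attain $f(\delta^3)$. Let $J$ count the $j\in T^*$ with $(\hat\beta_{1j}/\beta_j-1)^2>\delta\nu/9$. This square has mean $2M_{jj}$, and $\tr M_{T^*}\le\delta^3k\nu^{1/2}$. Hence $\E J\le18\tr M_{T^*}/(\delta\nu)\le18\delta^2k$.

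Remove these $J$ indices from $T^*$, together with those that have $b_j=0$ or $|e_j|>\delta^{1/2}/2$, and call the remainder $T^\circ$. On $\mathcal A$, the second removal concerns at most $4kL/\delta\le4\delta^2k$ indices. For $i,j\in T^\circ$,
\[
|Z_{1j}|=\big|e_j+(1+e_j)(\hat\beta_{1j}/\beta_j-1)\big|\le(\delta\nu)^{1/2},
\]
\[
|N_{ij}|=2W|(1+e_i)(1+e_j)M_{ij}|\le\tfrac92W|M_{ij}|.
\]
On $\mathcal A$ we have $k/2\le m\le2k$. At the indicator vector of $T^\circ$, the left side of \eqref{program} is therefore at most $\tfrac92W\delta^3k\le\delta^2m$, and this vector is feasible. The maximizer $w$ then satisfies
\[
|T_\delta|\ge\sum_jw_j-\delta m\ge|T^\circ|-2\delta k\ge|T^*|-4\delta k-J.
\]
\hfill$\square$

\begin{lemma}\label{cert}
If $\delta$ is $\mathcal F$-measurable and $T=T_\delta$, then
\[
\E(\bar V\mid\mathcal F)\le C_\alpha\{kL+(1+\nu\kappa^2)\delta m\}.
\]
Moreover, $\E(\nu\kappa^2)\le2$.
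\end{lemma}

{\it Proof.} Since $|\kappa|\le|1-W|$, we have $\E\kappa^2\le2/\nu$, and Markov's inequality gives $\kappa_0^2\le8/(\alpha\nu)$. Also $\kappa_0<1$ for each $\nu$. So $(1-\kappa_0)^{-1}$ is bounded in $\nu$, and \eqref{costT} yields $\bar V\le C_\alpha(|U|+\delta m)$. By \eqref{moments},
\[
\E(|U|\mid\mathcal F)\le2\|\eta\|^2+|\kappa|\tr N_T+5F .
\]
By \eqref{eta} and \eqref{costT}, we have $\|\eta\|^2\le8kL+2\nu\kappa^2\delta m$, $|\kappa|\tr N_T\le\nu^{1/2}|\kappa|\delta m$ and $F\le\delta m$. The bound follows. \hfill$\square$

\vskip 6pt
If Step 4 reports $T$, it makes at least $|T|-kL$ correct discoveries. If it does not, then $|T|<2\bar V/\alpha$. In both cases the number of correct discoveries is at least $|T|-kL-2\bar V/\alpha$. By Lemma \ref{cert}, the expectation of $\bar V$ over $\mathcal A\in\mathcal F$ is at most $C_\alpha\delta k$. Taking expectations over $\mathcal A$ and using Lemma \ref{screen} proves the theorem. \hfill$\square$

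\subsection*{S3. Proof of Theorem \ref{converse}}

Fix $(\beta,\tau)$, and let $\PP$ be the corresponding law. Under $\PP$,
\[
\xi=\Sigma^{1/2}(\ols-\beta)/\tau\sim\mathcal N_d(0,I).
\]
The data are equivalent to $\xi$ and an independent residual vector in $\mathbb R^{n-d}$. Let $B$ be the $k\times d$ matrix whose row $j\in S$ is $\tau/\beta_j$ times row $j$ of $\Sigma^{-1/2}$. Then $BB'=M$. If the coefficient vector is changed to
\begin{equation}\label{shift}
\beta^*=\beta+\tau\Sigma^{-1/2}u,
\end{equation}
then $\xi$ has mean $u$, and $\beta^*_j/\beta_j=1+(Bu)_j$ for $j\in S$.

The first lemma is the duality step.

\begin{lemma}\label{dual}
For each $\lambda>0$ there are a set $H\subseteq S$ with $|H|/k\ge1-f(\lambda)$ and a positive semidefinite $d\times d$ matrix $\Gamma$ with $\|\Gamma\|_F\le1$ such that
\[
y_j(\Gamma):=\{B(\Gamma+\nu^{-1/2}I)B'\}_{jj}\ge\lambda\qquad(j\in H).
\]
\end{lemma}

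{\it Proof.} Let $\Gamma$ range over the positive semidefinite matrices with $\|\Gamma\|_F\le1$. For $w\in[0,1]^S$ put
\[
h(w)=\max_\Gamma\sum_jw_jy_j(\Gamma)=\|B'\operatorname{diag}(w)B\|_F+\nu^{-1/2}\sum_jw_jM_{jj}.
\]
Since $y_j\ge0$, the function $h$ is coordinatewise nondecreasing. At the indicator vector of a set $T$ it equals $k\rho(T)$.

The function $\sum_jw_j\{y_j(\Gamma)-\lambda\}$ is affine in each argument, and both domains are compact and convex. It thus has a saddle point $(w,\Gamma)$, minimizing in $w$ and maximizing in $\Gamma$. Its value $h(w)-\lambda\sum_jw_j$ is at most zero, since the zero vector is allowed. Let $T=\{j:y_j(\Gamma)<\lambda\}$. Minimality forces $w_j=1$ on $T$. Hence $k\rho(T)\le h(w)\le\lambda k$, and so $|T|\le kf(\lambda)$. Take $H=S\setminus T$. \hfill$\square$

\vskip 6pt
The second lemma turns a mixture close to $\PP$ into a bound on power. It applies to either error rate. Let $\QQ$ be the law obtained by drawing a random parameter $(\beta^*,\tau^*)$ and then the data from \eqref{model}. Let $\mathcal E_j$ be the event that $j\in R$ and that this discovery is an error for $\beta^*$. Call $j\in S$ \emph{spoiled} if $\beta_j^*/\beta_j\le0$ in the directional case, and if $\beta_j^*=0$ in the ordinary case.

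\begin{lemma}\label{transfer}
Let a method control the relevant error rate at $\alpha$, and let $H\subseteq S$. Suppose that the likelihood ratio of the data satisfies $\E_\PP(d\QQ/d\PP)^2\le e^{2t^2}$ for some $t\in(0,1/4]$.
\begin{itemize}
\item[(a)] If $\QQ(\mathcal E_j)\ge\QQ(j\in R)/2-\zeta$ for all $j\in H$, where $\zeta\ge0$, then
\[
\Pow\le1-|H|/k+4\alpha+3t+2\zeta .
\]
\item[(b)] If each $j\in H$ is spoiled with probability at least $p$, then
\[
p|H|/k\le2(1-\Pow)^{1/2}+3\alpha^{1/2}.
\]
\end{itemize}
\end{lemma}

{\it Proof.} For a possibly randomized statistic $G\in[0,1]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\E_\QQ G-\E_\PP G|\le\tfrac12(e^{2t^2}-1)^{1/2}\le t,\qquad\E_\QQ G\le2(\E_\PP G)^{1/2}.
\end{equation}
Let $V_H$ be the number of $j\in H$ for which $\mathcal E_j$ occurs. Since $V_H\le|R\cap S|\le k$,
\[
\frac{V_H}{k}\le\frac{V_H}{|R\cap S|\vee1}\le\frac{V_H}{|R|\vee1}+\frac{|R\setminus S|}{|R|\vee1}.
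\]
The first term on the right has $\QQ$-expectation at most $\alpha$, by error control at each $(\beta^*,\tau^*)$. The second has $\PP$-expectation at most $\alpha$, by error control at $(\beta,\tau)$. By \eqref{cs},
\begin{equation}\label{VH}
\E_\QQ V_H/k\le\min(2\alpha+t,\ 3\alpha^{1/2}).
\end{equation}

In (a), summing the hypothesis over $H$ gives $\E_\QQ|R\cap H|/k\le4\alpha+2t+2\zeta$. Passing to $\PP$ costs at most $t$, and $S\setminus H$ contributes at most $1-|H|/k$ to the power.

In (b), let $G$ be the fraction of $S$ that is not correctly reported, with correctness judged by $\beta$. Then $\E_\PP G=1-\Pow$. A spoiled index that is correctly reported for $\beta$ is an error for $\beta^*$. So the number of spoiled indices in $H$ is at most $V_H+kG$. Take $\QQ$-expectations and use \eqref{cs} and \eqref{VH}. \hfill$\square$

\vskip 6pt
We now construct the mixture. Take $H$ and $\Gamma$ from Lemma \ref{dual}, and let $t\in(0,1/4]$. Define $\QQ$ by \eqref{shift} with
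\[
u\sim\mathcal N_d(0,K),\qquad K=t(\Gamma+\nu^{-1/2}I),\qquad\tau^{*2}=(1-t\nu^{-1/2})\tau^2 .
\]
The reduction of the noise variance cancels the isotropic part of $K$, so $\xi\sim\mathcal N_d(0,I+t\Gamma)$ under $\QQ$. The residual vector is independent of $(u,\xi)$, and its variance is multiplied by $1-t\nu^{-1/2}$.

For $|x|<1$, the likelihood ratio of $\mathcal N(0,1+x)$ to $\mathcal N(0,1)$ has second moment $(1-x^2)^{-1/2}$. This is at most $e^{x^2}$ when $|x|\le1/4$. Consequently
\[
\E_\PP(d\QQ/d\PP)^2=\det(I-t^2\Gamma^2)^{-1/2}(1-t^2/\nu)^{-\nu/2}\le e^{2t^2}.
\]
For $j\in H$, the variable $v_j=(Bu)_j$ is centred normal with variance $ty_j\ge t\lambda$, where $y_j=y_j(\Gamma)$. With $t=1/4$, it is at most $-1$ with probability at least $\Phi(-2\lambda^{-1/2})$. Lemma \ref{transfer}(b) gives \eqref{c2}.

For \eqref{c1} we may assume $\lambda\ge16$, as the bound is otherwise trivial. Take $t=\lambda^{-1/2}$. The posterior mean of $u$ has covariance
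\[
K(I+t\Gamma)^{-1}K\preceq K^2\preceq2tK .
\]
Given the data and the method's randomization, $v_j$ is therefore normal with a mean $m_j$ and a nonrandom variance $\sigma_j^2$ that satisfy
\[
\E_\QQ m_j^2\le2t^2y_j,\qquad\sigma_j^2\ge(1-2t)ty_j\ge ty_j/2 .
\]
Each sign of $1+v_j$ has posterior probability at least $1/2-|1+m_j|/\{(2\pi)^{1/2}\sigma_j\}$. Whichever sign the method reports, the hypothesis of Lemma \ref{transfer}(a) thus holds with
\[
\zeta=(2\pi)^{-1/2}\big[\{2/(t\lambda)\}^{1/2}+2t^{1/2}\big]\le1.4\,\lambda^{-1/4}.
\]
Since $3t\le1.5\,\lambda^{-1/4}$, we obtain \eqref{c1}. \hfill$\square$

\subsection*{S4. Proof of Theorem \ref{main}}

By a diagonal argument, (b) holds if and only if $f(\lambda)\to1$ for every fixed $\lambda>0$. This implies (a) by the first inequality in \eqref{sandwich}. Conversely, (a) and \eqref{c2} give
\[
\limsup\{1-f(\lambda)\}\le3\alpha^{1/2}/\Phi(-2\lambda^{-1/2})
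\]
for every $\alpha$, which proves (b). By Theorem \ref{valid}, (c) implies (a).

Finally, assume (b) and $L\to0$ in probability. Then $m/k\to1$ in probability. Fix a small dyadic $\delta$. By Lemma \ref{screen} and the bound $\PP(J>\delta k)\le18\delta$, we have $|T_\delta|/k\ge1-5\delta-o(1)$ with probability at least $1-27\delta-o(1)$. On this event,
\[
m-\hat\delta m\ \ge\ |T_{\hat\delta}|-\hat\delta m\ \ge\ |T_\delta|-\delta m .
\]
As $\delta$ is arbitrary, $|T_{\hat\delta}|/k\to1$ and $\hat\delta\to0$ in probability. Lemma \ref{cert} and the conditional Markov inequality give $\bar V/k\to0$ in probability. So $T_{\hat\delta}$ is reported with probability tending to one. It contains at most $kL$ errors, and (c) follows. \hfill$\square$

\subsection*{S5. Proof of Theorem \ref{ordinary}}

Let $T=\{j\in S:M_{jj}\le\lambda k^{1/2}/(2c)\}$ and $H=S\setminus T$. The eigenvalue condition gives $M_T\preceq c\operatorname{diag}(M_T)$ and $M_H^{-1}\preceq c\operatorname{diag}(M_H)^{-1}$. The Frobenius norm is monotone on positive semidefinite matrices. Since $\nu\ge k$, it follows that
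\[
\rho(T)\le\lambda,\qquad\|A\|_F\le2c^2/\lambda,\quad\text{where }A=M_H^{-1}.
\]
In particular $|H|/k\ge1-f(\lambda)$, and there is nothing to prove if $H$ is empty.

Let $v_j$, $j\in H$, be independent, equal to $1$ and to $-1$ with probability $p$ each, and zero otherwise. Let $B_H$ consist of the rows of $B$ in $H$. Define $\QQ$ by \eqref{shift} with $u=B_H'Av$ and $\tau^*=\tau$. Then $B_Hu=v$, so for $j\in H$ we have $\beta_j^*=0$ exactly when $v_j=-1$.

Suppose that
\begin{equation}\label{subg}
\E e^{xv_j}=1+2p(\cosh x-1)\le e^{\sigma^2x^2/2}\qquad(x\in\mathbb R),
\end{equation}
and that $t=\sigma^2\|A\|_F\le1/4$. Let $\tilde v$ be an independent copy of $v$. Using \eqref{subg} to replace first $v$ and then $\tilde v$ by $\mathcal N(0,\sigma^2I)$ vectors, we get
\[
\E_\PP(d\QQ/d\PP)^2=\E e^{v'A\tilde v}\le\det(I-\sigma^4A^2)^{-1/2}\le e^{t^2}.
\]

For the first inequality of the theorem, take $p=1/2$ and $\sigma=1$, so that $t=\|A\|_F$. Changing $v_j$ from $1$ to $-1$ moves the mean of $\xi$ by the distance $2A_{jj}^{1/2}\le2t^{1/2}$. It therefore changes the law of the data by at most $0.8\,t^{1/2}$ in total variation. If $t\le1/4$, Lemma \ref{transfer}(a) applies with $\zeta=0.2\,t^{1/2}$ and gives
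\[
\Pow\le f(\lambda)+4\alpha+2t^{1/2}.
\]
This bound is trivial if $t>1/4$, and $2t^{1/2}\le3c\lambda^{-1/2}$.

For the second inequality, take $\sigma^2=\lambda/(8c^2)$, so that $t\le1/4$. The ratio $(\cosh x-1)/(e^{\sigma^2x^2/2}-1)$ is bounded over $x\neq0$. Hence \eqref{subg} holds for some $p\in(0,1/2]$ that depends only on $\sigma$, and Lemma \ref{transfer}(b) applies. The last assertion follows as in Section S4. \hfill$\square$

\subsection*{S6. Proofs of Proposition \ref{lasso} and Theorem \ref{gauss}}

{\it Proof of Proposition \ref{lasso}.} Put $q=10\hat\tau(n\log d)^{1/2}$ and $u=\tilde b-\beta$. Given $\hat\tau$, the vector $\Sigma(\hat\beta_1-\beta)$ is centred normal with covariance $(\tau^2+\hat\tau^2)\Sigma$. Also $\hat\tau/\tau\to1$ in probability. By a union bound, with probability tending to one, $\|\Sigma(\hat\beta_1-\beta)\|_\infty\le q/2$ and $2/3\le\hat\tau/\tau\le4/3$.

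On this event, comparing the Lasso objective at $\tilde b$ and at $\beta$ gives
\[
u'\Sigma u\le q(3\|u_S\|_1-\|u_{S^c}\|_1).
\]
By \eqref{RE}, $\|u\|\le3qk^{1/2}/(c_0n)$. If $j\in\hat S$, then $|b_j|\ge a\tau/3$. If $j\in S\setminus\hat S$, then $|u_j|\ge a\tau/3$. Therefore
\[
L\le\frac{9\|u\|^2}{ka^2\tau^2}=O\Big(\frac{\log d}{na^2}\Big)\to0 .
\]
\hfill$\square$

\vskip 6pt
{\it Proof of Theorem \ref{gauss}.} The matrix $(\Omega_S)^{-1}$ is the Gram matrix of the columns in $S$ after the other $d-k$ columns are projected out. It is thus standard Wishart of dimension $k$ with $k+\nu$ degrees of freedom. Likewise $1/\Omega_{jj}\sim\chi^2_{\nu+1}$.

(i) For $\nu>3$, the inverse Wishart moments (von Rosen, 1988) are
\[
\E\tr\Omega_S=\frac{k}{\nu-1},\qquad\E\|\Omega_S\|_F^2=\frac{k(k+\nu-1)}{\nu(\nu-1)(\nu-3)}.
\]
Hence $\E\rho(S)=O(1/\Lambda)$. By Theorem 1 of Raskutti et al.\ (2010), with probability tending to one,
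\[
n^{-1/2}\|Xu\|\ge\tfrac14\|u\|-9(n^{-1}\log d)^{1/2}\|u\|_1\quad\text{for all }u .
\]
Since $k\log d=o(n)$, this gives \eqref{RE} with $c_0=1/64$. A union bound gives $\max_j\Sigma_{jj}\le2n$ with probability tending to one.

So there are sets of designs, of probability tending to one, on which these two properties hold and $\rho(S)\le\Lambda^{-1/2}$. Proposition \ref{lasso} and Theorem \ref{main} show that the power tends to one along every sequence of designs from these sets. It therefore does so uniformly on them, which proves (i).

(ii) All but a fraction $o_p(1)$ of the $j\in S$ have $\Omega_{jj}\ge1/(2\nu)$, and hence $M_{jj}\ge1/(2c_1^2a^2\nu)$. Since $\|M_T\|_F\ge k^{-1/2}\tr M_T$, we have, uniformly in $T$,
\[
\rho(T)\ge\frac{\tr M_T}{k\{\min(k,\nu)\}^{1/2}}\ge\frac{|T|/k-o_p(1)}{2c_1^2\Lambda}.
\]
Thus $f(\lambda)\le2c_1^2\Lambda\lambda+o_p(1)$. If $\Lambda\to0$, average \eqref{c1} over $X$, pass to the limit, and let $\lambda\to\infty$. If $\Lambda$ is bounded, fix $\lambda$ so that $f(\lambda)\le1/2+o_p(1)$. Then \eqref{c2} excludes power tending to one as soon as $6\alpha^{1/2}<\Phi(-2\lambda^{-1/2})$.

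Now let $k\le\nu$. The singular values of a $(k+\nu)\times k$ standard normal matrix are within $k^{1/2}+x$ of $(k+\nu)^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=0.1(k+\nu)^{1/2}$ shows that $\Omega_S$ has condition number at most $100$ with probability tending to one. Theorem \ref{ordinary}, with $c=100$, then replaces Theorem \ref{converse} in the argument above.

(iii) We have $\E\mu_j^2\le c_1^2a^2(\nu+1)\to0$. Average \eqref{eachpower} over $X$. \hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

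Barber, R. F. and Cand\`es, E. J. (2019). A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.} 47, 2504--2537.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc.} B 57, 289--300.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Am. Statist. Assoc.} 89, 1012--1016.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv preprint.

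Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

Freestone, J., Tarr, G., Muller, S. and Keich, U. (2026). Response-guided knockoffs for prespecified directional FDR control in linear models. arXiv:2608.29083.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.} 4, 1476--1526.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Am. Statist. Assoc.} 120, 135--146.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

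Loper, J. et al. (2022). Model-free sign estimation for high-throughput screenings. arXiv:2208.01745.

Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41, 2852--2876.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2241--2259.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.

Sarkar, S. K. and Tang, C. Y. (2021). Adjusting the Benjamini-Hochberg method for controlling the false discovery rate in knockoff assisted variable selection. arXiv:2102.09080.

Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.

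Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} 15, 97--109.

\endgroup
\end{document}
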